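# Quantum One-Way Independence Testing and Storage Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two parties hold unlimited samples of a binary or Gaussian symmetric source and must tell correlation $\rho$, $0<|\rho|<1$, from independence using one message. They may miss the correlation with a fixed probability $\delta$ and declare it falsely with probability $\varepsilon\to0$. Sahasranand and Tyagi showed that this takes $(1/\rho^2+o(1))\log(1/\varepsilon)$ bits, whatever the value of $\delta$. How far can this be improved if the message consists of qubits, or if shared randomness is replaced by entanglement of any finite dimension? We show that in both models, for all but countably many $\delta$, the constant becomes the infimum of $\sum_i w_i$ over nonnegative weights with $\mathbb P(\sum_i w_iB_i<1)<\delta$, where the $B_i$ are independent Bernoulli variables of mean $\rho^2$. This is the optimal budget in the distributed storage allocation problem. In particular, the constant stays at $1/\rho^2$ for $\delta<(1-\rho^2)/13$ and falls to $1$ for $\delta>1-\rho^2$. The scheme takes a weighted vote among quantum fingerprints. The lower bound extracts such weights from an arbitrary quantum test.**

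## I. Introduction

Party $\mathcal P_1$ holds $X^n$ and party $\mathcal P_2$ holds $Y^n$, where the pairs $(X_i,Y_i)$ are drawn independently, either all from $\mathrm P_{XY}$ or all from $\mathrm P_X\mathrm P_Y$. After one message from $\mathcal P_1$, the second party must say which. It may wrongly declare independence with probability $\delta$, and wrongly declare dependence with probability $\varepsilon$. Samples are free, and only the length of the message counts.

Sahasranand and Tyagi [1] introduced the least such length $C(\delta,\varepsilon)$ for parties who share randomness. For the binary symmetric source $\mathtt{BSS}(\rho)$ and the Gaussian symmetric source $\mathtt{GSS}(\rho)$, their Corollaries 6 and 7 give, for every fixed $\delta\in(0,1)$,

$$C(\delta,\varepsilon)=\Big(\frac1{\rho^2}+o(1)\Big)\log\frac1\varepsilon\qquad\text{as }\varepsilon\to0. \tag{1}$$

Their converse applies hypercontractivity to the rectangles that make up the acceptance region. A test that uses a quantum message or entanglement has no such rectangles. What replaces (1) for these tests?

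Testing against independence under a communication constraint goes back to Ahlswede and Csiszár [3]. With unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz [4] bounded the divergence that a classical interactive protocol can create. This gives a lower bound with constant $(1-\delta)/\rho^2$ [2, Theorem 5]. Quantum versions of the problem have been studied with quantum data and a classical message [5], where a strong converse holds, and with zero-rate communication [6]. Closest to our question is the work of Buhrman, Regev, Scarpa and de Wolf [8] on the Khot–Vishnoi game. There, entangled players holding $\rho$-correlated strings agree on one of many outputs with probability at least $\rho^2$, which hypercontractivity forbids for classical players. This suggests that (1) can be beaten when $\delta$ is large. We know of no earlier result that determines the optimal constant as a function of $\delta$.

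We find that the constant is the value of a classical extremal problem. For $p,\delta\in(0,1)$, let $B_1,B_2,\ldots$ be independent Bernoulli variables of mean $p$, and set

$$\beta(p,\delta)=\inf\Big\{\sum_{i=1}^Nw_i:\ N\ge1,\ w_i\ge0,\ \mathbb P\Big(\sum_{i=1}^Nw_iB_i<1\Big)<\delta\Big\}. \tag{2}$$

This is the storage needed to recover a coded file of unit size with failure probability below $\delta$, when each node survives independently with probability $p$ [9]. For $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$ with $0<|\rho|<1$, and for all but countably many $\delta$, we show that the minimum one-way communication is

$$\big(\beta(\rho^2,\delta)+o(1)\big)\log\frac1\varepsilon\qquad\text{as }\varepsilon\to0 .$$

This holds both for qubits without entanglement and for bits with entanglement of any finite dimension. Thus the strong converse in (1) fails. For example, at $\rho=0.8$ and $\delta=0.4$ the constant drops from $1.5625$ to $1$. Yet for every $\delta<(1-\rho^2)/13$ it does not drop at all.

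Our scheme divides the samples into blocks, the $i$th of length about $\varepsilon^{-w_i}$, and sends a quantum fingerprint [7] of each. When $\mathcal P_2$ checks a fingerprint against its own block, the check passes with probability about $\rho^2$ under dependence and about $\varepsilon^{w_i}$ under independence. So each fingerprint acts as a storage node of size $w_i$.

The main contribution is the converse, which has two steps. First, we replace $Y^n$ by a copy of $X^n$ in which each coordinate is kept with probability $\rho^2$ and otherwise erased. Comparisons with erasure channels are familiar for mutual information [11] and for operator convex divergences [12]. We use a quadratic functional from the theory of quasi-entropies [13], [14], which lets us keep track of the error probability itself. Second, we group the coordinates into boundedly many blocks and construct nested spectral projections that assign a random weight to each block. We show that the test must fail when the unerased blocks carry too little weight. This step iterates pinching with rounded eigenvalues, a standard device in quantum hypothesis testing (*cf.* [15]).

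Section II defines the models and states the results. Section III gives the scheme, and Section IV proves the lower bound. Section V lists what remains open.

*Notation.* We write $\log$ for the binary logarithm. The source $\mathtt{BSS}(\rho)$ has uniform $\{-1,1\}$-valued marginals, $\mathtt{GSS}(\rho)$ is jointly Gaussian with standard marginals, and in both $\mathbb E[XY]=\rho$. For matrices, $\langle K,M\rangle=\operatorname{tr}K^*M$ and $\|K\|^2=\langle K,K\rangle$, and $\le$ is the positive semidefinite order. We put $[N]=\{1,\ldots,N\}$ and $w(J)=\sum_{i\in J}w_i$.

## II. Minimum one-way communication with quantum resources

The $n$ sample pairs have law $\mathrm P_{XY}$ under $\mathcal H_0$ and law $\mathrm P_X\mathrm P_Y$ under $\mathcal H_1$. We consider two kinds of test of length $l$.

- In a *quantum test*, the parties share a finite-valued random variable, and $\mathcal P_1$ sends $l$ qubits.
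- In an *entangled test*, the parties share a quantum state of any finite dimension, independent of the samples. Party $\mathcal P_1$ applies to its part a measurement depending on $X^n$ and sends the $l$-bit outcome.

In both cases $\mathcal P_2$ decides by a measurement, depending on $Y^n$, of everything it holds. An $(l,\delta,\varepsilon)$-test has length $l$ and satisfies

$$\mathbb P_{\mathcal H_0}(\text{declare }\mathcal H_1)\le\delta,\qquad \mathbb P_{\mathcal H_1}(\text{declare }\mathcal H_0)\le\varepsilon .$$

**Definition 1.** Let $C_Q(\delta,\varepsilon)$ be the smallest $l$ for which a quantum $(l,\delta,\varepsilon)$-test exists with some number $n$ of samples. Define $C_E(\delta,\varepsilon)$ in the same way for entangled tests. A statement about $C_\star$ is a statement about each of $C_Q$ and $C_E$.

*Remark 1.* By Carathéodory's theorem, applied to the pair of error probabilities, finite-valued shared randomness is as good as any other. If qubits and entanglement are both allowed, teleportation and superdense coding show that the minimum length is $\lceil C_E/2\rceil$.

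The function $\beta(p,\cdot)$ is nonincreasing, and we write $\beta(p,\delta+)$ for its limit from the right. Clearly $\beta\ge1$. Equal weights and the law of large numbers give $\beta\le1/p$.

### A. Upper bound

As in [1], the scheme depends on the source through the maximal correlation $\rho_m(X,Y)$. This is the largest value of $\mathbb E[f(X)g(Y)]$ over $f(X)$ and $g(Y)$ of mean zero and variance one. It equals $|\rho|$ for $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$.

**Theorem 1** (Upper bound)**.** *Let $\mathrm P_{XY}$ have finite alphabets or be a Gaussian symmetric source, and let $p=\rho_m(X,Y)^2\in(0,1)$. For every $\delta\in(0,1)$,*

$$\limsup_{\varepsilon\to0}\frac{C_\star(\delta,\varepsilon)}{\log(1/\varepsilon)}\le\beta(p,\delta).$$

### B. Lower bound

Call a finite source *balanced* if $X$ is uniform on $\{-1,1\}$ and the law of $\mathbb E[X|Y]$ is symmetric about zero. For such a source, $\rho_m(X,Y)^2=\mathbb E\big[\mathbb E[X|Y]^2\big]$. Examples are $\mathtt{BSS}(\rho)$ and a uniform bit seen through an erasure channel.

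**Theorem 2** (Lower bound)**.** *Let $\mathrm P_{XY}$ be balanced or be a Gaussian symmetric source, and let $p=\rho_m(X,Y)^2\in(0,1)$. For every $\delta\in(0,1)$,*

$$\liminf_{\varepsilon\to0}\frac{C_\star(\delta,\varepsilon)}{\log(1/\varepsilon)}\ge\beta(p,\delta+).$$

### C. Consequences for binary and Gaussian symmetric sources

A monotone function has at most countably many jumps, so the two theorems give the following.

**Corollary 3.** *Consider $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$ with $0<|\rho|<1$. If $\beta(\rho^2,\cdot)$ is continuous at $\delta$, which holds for all but countably many $\delta\in(0,1)$, then as $\varepsilon\to0$,*

$$C_\star(\delta,\varepsilon)=\big(\beta(\rho^2,\delta)+o(1)\big)\log\frac1\varepsilon .$$

Evaluating (2) is a difficult combinatorial problem, related to the conjectures of Erdős and Samuels [10]. Several cases are nevertheless explicit.

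**Corollary 4.** *Consider $\mathtt{BSS}(\rho)$ or $\mathtt{GSS}(\rho)$ with $p=\rho^2\in(0,1)$. Fix $\delta\in(0,1)$ and let $\varepsilon\to0$.*

1) *If $\delta<(1-p)/13$, then $C_\star(\delta,\varepsilon)=(1/p+o(1))\log(1/\varepsilon)$. If $p=1-1/m$ for an integer $m\ge2$, this holds for all $\delta<1-p$.*
2) *If $\delta>1-p$, then $C_\star(\delta,\varepsilon)=(1+o(1))\log(1/\varepsilon)$.*
3) *There is a $\delta<1/2$ with $\limsup_{\varepsilon\to0}C_\star(\delta,\varepsilon)/\log(1/\varepsilon)<1/p$ if and only if $p\ne1/2$.*

Thus, for $\rho^2=1-1/m$, the constant jumps directly from $1/\rho^2$ to $1$ at $\delta=1/m$. Part 3 concerns the range $\delta<1/2$ treated in [1, Corollary 6].

*Proof.* 1) Suppose that $0<\sum_iw_i<1/p$ and that $w_1$ is the largest weight. Put $S=\sum_iw_iB_i$, so that $\mathbb E S<1$. It suffices to show that $\mathbb P(S\le\mathbb ES)$ is at least $(1-p)/13$ in general, and at least $1/m$ when $p=1-1/m$.

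Feige [17] proved that a sum $T$ of independent nonnegative variables, each of mean at most $1$, satisfies $\mathbb P(T<\mathbb ET+1)\ge1/13$. Apply this to $T=\sum_{i\ge2}w_iB_i/(pw_1)$; a similar application appears in [18]. We get $\mathbb P(\sum_{i\ge2}w_iB_i<\mathbb ES)\ge1/13$. Independently, $B_1=0$ with probability $1-p$, and the first bound follows.

If $p=1-1/m$, colour the indices independently and uniformly with $m$ colours. Each colour class has the law of $\{i:B_i=0\}$, and some class always carries at least a fraction $1/m$ of the weight. By the union bound, $\mathbb P(S\le\mathbb ES)\ge1/m$.

2) Taking $t$ weights equal to $1$ shows that $\beta(p,\delta)\le t$ whenever $(1-p)^t<\delta$. Take $t=1$ and recall that $\beta\ge1$.

3) The case $p=1/2$ follows from part 1, and the case $p>1/2$ from part 2. For $p<1/2$, take $t=\lceil1/p\rceil-1$, so that $(1-p)/p\le t<1/p$. The function

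$$-\frac{1-p}p\ln(1-p)=1-\sum_{j\ge1}\frac{p^j}{j(j+1)}$$

is strictly decreasing and equals $\ln2$ at $p=1/2$. Hence $(1-p)^t<1/2$, and any $\delta$ between these two numbers will do. ∎

## III. The scheme achieving the upper bound

Let $f$ and $g$ attain the maximal correlation. For a block of $d$ samples, let $u,v\in\mathbb R^d$ be the unit vectors in the directions of $(f(X_j))_{j\le d}$ and $(g(Y_j))_{j\le d}$. A zero vector is replaced by a fixed unit vector. Party $\mathcal P_1$ sends the state $|u\rangle$, and $\mathcal P_2$ measures the projection onto $v$. We say that the block *passes* if the projection succeeds. Given the samples, this has probability $\langle u,v\rangle^2$.

Under $\mathcal H_0$, the law of large numbers and bounded convergence give $\mathbb E\langle u,v\rangle^2\to p$ as $d\to\infty$. For $\mathcal H_1$, use

$$\langle u,v\rangle^2\le\frac4{d^2}\Big(\sum_jf(X_j)g(Y_j)\Big)^2+\mathbf 1\Big\{\sum_jf(X_j)^2<\frac d2\Big\}+\mathbf 1\Big\{\sum_jg(Y_j)^2<\frac d2\Big\}.$$

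By Chebyshev's inequality, the block then passes with probability at most $\kappa/d$, where $\kappa=4\big(1+\operatorname{Var}(f(X)^2)+\operatorname{Var}(g(Y)^2)\big)$.

Fix weights $w_1,\ldots,w_N$ that are feasible in (2), discarding those equal to zero. The test is as follows.

1) The parties form $N$ disjoint blocks. Block $i$ has $d_i=2^{l_i}$ samples, where $l_i=\lceil w_i\log(1/\varepsilon)+N+\log\kappa\rceil$.
2) $\mathcal P_1$ sends the $l_i$-qubit state of each block, and $\mathcal P_2$ finds the set $J$ of blocks that pass.
3) $\mathcal P_2$ declares $\mathcal H_0$ if $w(J)\ge1$, and $\mathcal H_1$ otherwise.

*Proof of Theorem 1.* The blocks pass independently under either hypothesis. Under $\mathcal H_0$, the error probability tends to $\mathbb P(\sum_iw_iB_i<1)<\delta$ as $\varepsilon\to0$. Under $\mathcal H_1$, block $i$ passes with probability at most $2^{-N}\varepsilon^{w_i}$. So all blocks of a given set $J$ with $w(J)\ge1$ pass with probability at most $2^{-N}\varepsilon$, and a union bound shows that the error is at most $\varepsilon$. The length is $(\sum_iw_i)\log(1/\varepsilon)+O(1)$. Taking the infimum over the weights proves the theorem for $C_Q$.

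For $C_E$ we prepare $|u\rangle$ remotely (*cf.* [19]). The parties share $\lceil d\ln d\rceil$ copies of $d^{-1/2}\sum_j|j\rangle|j\rangle$, and $\mathcal P_1$ measures the projection onto $u$ in each. Every trial succeeds with probability $1/d$, and since $u$ is real, success leaves the other half in the state $|u\rangle$. Party $\mathcal P_1$ sends the index of the first success, or reports that there was none, using $(1+o(1))\log d$ bits. In the latter case, which has probability at most $1/d$, the block does not pass. Both estimates of the passing probability remain valid. ∎

*Remark 2.* For $\mathtt{BSS}(\rho)$, entanglement also allows the decision to be made by a separate center, a setting raised in [1, Section V]. We use the strategy of [20], [8]. The parties share one copy of $d^{-1/2}\sum_j|j\rangle|j\rangle$ per block, and multiply $|j\rangle$ by $X_j$ and $Y_j$, respectively. Each applies the Hadamard transform, measures, and sends its $\log d$ bits to the center. The two outcomes agree with probability $(\sum_jX_jY_j/d)^2=\langle u,v\rangle^2$, so the center can run step 3. Conversely, $\mathcal P_2$ can simulate any center. Hence Corollary 3 also gives the number of bits per party in this setting.

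## IV. Proof of the lower bound

### A. Preliminary reductions

A Gaussian test can be run on binary samples, as in [4, Section 4]. Each party forms normalized sums of long runs of its bits and adds a little independent Gaussian noise. By the central limit theorem and Scheffé's lemma, the resulting $n$ pairs can be brought within total variation distance $\varepsilon$ of the Gaussian samples under both hypotheses. So an $(l,\delta,\varepsilon)$-test for $\mathtt{GSS}(\rho)$ yields an $(l,\delta+\varepsilon,2\varepsilon)$-test of the same kind for $\mathtt{BSS}(\rho)$. It therefore suffices to treat $(l,\delta+\varepsilon,2\varepsilon)$-tests for balanced sources.

Let $\sigma_x$ be the state of the message together with $\mathcal P_2$'s part of the shared resource, given $X^n=x$. Put $\omega=\mathbb E\sigma_{X^n}$. Let $0\le\Lambda_y\le I$ be the measurement operator for declaring $\mathcal H_0$ when $Y^n=y$. For any $k\ge l$, there is a matrix $\Gamma$ such that

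$$\sigma_x\le\Gamma\ \text{ for all }x,\qquad\operatorname{tr}\Gamma\le2^k. \tag{3}$$

Indeed, take $\Gamma=I\otimes\pi$, where $I$ acts on the message and $\pi$ is the state of $\mathcal P_2$'s part of the resource. For a quantum test, (3) holds because every density matrix is at most $I$. For an entangled test, $\sigma_x=\sum_m|m\rangle\langle m|\otimes\pi_{x,m}$ with $\pi_{x,m}\ge0$ and $\sum_m\pi_{x,m}=\pi$.

The support of $\omega$ contains that of every $\sigma_x$, and we compress all matrices to it. We then replace $\sigma_x$ by $(1-\varepsilon)\sigma_x+\varepsilon\omega$. This preserves $\omega$ and (3), makes every $\sigma_x$ positive definite, and leaves us with

$$\mathbb E_{\mathcal H_0}\operatorname{tr}\big[(I-\Lambda_{Y^n})\sigma_{X^n}\big]\le\delta+2\varepsilon,\qquad\mathbb E\operatorname{tr}\big[\Lambda_{Y^n}\omega\big]\le2\varepsilon. \tag{4}$$

### B. From noise to erasures

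For $c>0$ and a positive definite density matrix $\tau$, define

$$\mathcal L_c(\tau)=\min_M\Big\{\operatorname{tr}\big[(I-M)^*\tau(I-M)\big]+c\operatorname{tr}\big[M^*M\omega\big]\Big\}, \tag{5}$$

where $M$ ranges over all square matrices. The choice $M=0$ shows that $\mathcal L_c\le1$.

**Lemma 5.** *Assume (4) for a balanced source with $\rho_m(X,Y)^2=p$. Let $S\subseteq[n]$ be independent of $X^n$ and contain each index independently with probability $q\ge p$. Then*

$$\mathbb E\,\mathcal L_c\big(\mathbb E[\sigma_{X^n}\mid S,X_S]\big)\le\delta+2\varepsilon+2c\varepsilon .$$

*Proof.* Extend $x\mapsto\sigma_x$ to a multilinear function $\sigma(\cdot)$ on $[-1,1]^n$. Its values are positive definite density matrices. Under $\mathcal H_0$, put $m_i=\mathbb E[X_i|Y_i]$ and $m_i'=X_i\mathbf 1\{i\in S\}$. Then

$$\mathbb E[\sigma_{X^n}\mid Y^n]=\sigma(m),\qquad\mathbb E[\sigma_{X^n}\mid S,X_S]=\sigma(m').$$

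Choose $M=\Lambda_{Y^n}$ in (5). Since $\Lambda^2\le\Lambda$ and $(I-\Lambda)^2\le I-\Lambda$, the bounds (4) give $\mathbb E\mathcal L_c(\sigma(m))\le\delta+2\varepsilon+2c\varepsilon$. It remains to show that $\mathbb E\mathcal L_c(\sigma(m'))\le\mathbb E\mathcal L_c(\sigma(m))$.

Let $\mathcal T_\tau$ be the positive definite operator $K\mapsto\tau K+cK\omega$ on the space of matrices. With $K=I-M$, the objective in (5) equals $c-2c\operatorname{Re}\langle K,\omega\rangle+\langle K,\mathcal T_\tau K\rangle$. Hence

$$\mathcal L_c(\tau)=c-c^2\langle\omega,\mathcal T_\tau^{-1}\omega\rangle .$$

Fix all arguments of $\sigma(\cdot)$ but one, and write $\tau_s$ for its value when that argument is $s$. The operator $\mathcal T_{\tau_s}$ is affine in $s$ and positive definite at $s=\pm1$. So $\mathcal T_{\tau_s}=\mathcal T_{\tau_0}^{1/2}(1+s\mathcal D)\mathcal T_{\tau_0}^{1/2}$ for a self-adjoint $\mathcal D$ with spectrum in $(-1,1)$. Put $z=\mathcal T_{\tau_0}^{-1/2}\omega$. If $s\in[-1,1]$ is a symmetric random variable, expanding the inverse gives

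$$\mathbb E\,\mathcal L_c(\tau_s)=c-c^2\sum_{j\ge0}\mathbb E[s^{2j}]\,\|\mathcal D^jz\|^2 .$$

Each of $m$ and $m'$ has independent symmetric coordinates, and $\mathbb E[m_i^{2j}]\le p\le q=\mathbb E[(m_i')^{2j}]$ for $j\ge1$. Replacing the law of $m_i$ by that of $m_i'$, one coordinate at a time, therefore never increases the expectation. ∎

### C. Extracting weights from an encoding

Fix $N$. For an integer $k\ge2$, put

$$\mathcal W_k=\Big\{w\in\mathbb Z^N:\ \min_iw_i\ge-\sqrt k,\ \sum_iw_i\le k+\sqrt k\Big\},\qquad\eta_k=\frac{2(N+1)}{2^{\sqrt k}}+\frac{k+3}{k^2}.$$

Each coordinate of a vector in $\mathcal W_k$ lies in $[-\sqrt k,k+N\sqrt k]$, so $|\mathcal W_k|\le((N+3)k)^N$.

**Lemma 6.** *Let $G_1,\ldots,G_N$ be independent finite-valued random variables. Let $\sigma$ be a positive definite density matrix determined by them, with mean $\omega$. Suppose that $\sigma\le\Gamma$ for a fixed $\Gamma$ with $\operatorname{tr}\Gamma\le2^k$. Then there is a random vector $W\in\mathbb Z^N$ with $\mathbb P(W\notin\mathcal W_k)\le\eta_k$ such that, for all $J\subseteq[N]$, $t\in\mathbb R$ and $c>0$,*

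$$\mathbb P\big(W(J)\le t\big)\le\mathbb E\,\mathcal L_c\big(\mathbb E[\sigma\mid G_J]\big)+\eta_k+k^{\alpha_N}\sqrt{2^t/c},$$

*where $\alpha_N$ depends only on $N$.*

The law of $W$ does not depend on $J$, and the error terms do not depend on the dimension of $\sigma$.

*Proof.* *Step 1: Nested projections.* Let $\sigma_i=\mathbb E[\sigma\mid G_1,\ldots,G_i]$, so that $\sigma_0=\omega$ and $\sigma_N=\sigma$. We define projections indexed by integer sequences $j^i=(j_0,\ldots,j_i)$. The empty sequence $j^{-1}$ is assigned $I$. For $0\le i\le N$, let $\Pi_{j^i}$ be the spectral projection of $\Pi_{j^{i-1}}\sigma_i\Pi_{j^{i-1}}$ for the interval $[2^{j_i},2^{j_i+1})$.

Then $\Pi_{j^i}$ depends only on $G_1,\ldots,G_i$. Since $\sigma_i$ is positive definite, $\sum_{j_i}\Pi_{j^i}=\Pi_{j^{i-1}}$. Moreover,

$$2^{j_i}\Pi_{j^i}\le\Pi_{j^i}\sigma_i\Pi_{j^i}\le2^{j_i+1}\Pi_{j^i}. \tag{6}$$

We also have $2^{j_i}\Pi_{j^i}\le\Pi_{j^{i-1}}\sigma_i\Pi_{j^{i-1}}$. For $i\ge1$, average this over $G_i$ and apply (6) at level $i-1$ to get

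$$\mathbb E_{G_i}\Pi_{j^i}\le2^{1-(j_i-j_{i-1})}\,\Pi_{j^{i-1}}. \tag{7}$$

Write $\mathbf j=j^N$, and let $R_a$ be the spectral projection of $\sigma$ for $[2^a,2^{a+1})$, $a\in\mathbb Z$. The maps $K\mapsto\Pi_{\mathbf j}KR_a$ are mutually orthogonal projections on the space of matrices, and they sum to the identity. So we may define random integers $A$ and $Z=(Z_0,\ldots,Z_N)$ by

$$\mathbb P(A=a,\ Z=\mathbf j)=\mathbb E\big\|\Pi_{\mathbf j}\sigma^{1/2}R_a\big\|^2 .$$

Summing out the other indices gives $\mathbb P((Z_0,\ldots,Z_i)=j^i)=\mathbb E\operatorname{tr}[\Pi_{j^i}\sigma_i]$. We set $W_i=Z_i-Z_{i-1}$.

*Step 2: Three moment bounds.* Using (6) at level $i$ and then at level $i-1$,

$$\mathbb E\,2^{-W_i}\le2\sum_{j^i}2^{j_{i-1}}\,\mathbb E\operatorname{tr}\Pi_{j^i}=2\sum_{j^{i-1}}2^{j_{i-1}}\,\mathbb E\operatorname{tr}\Pi_{j^{i-1}}\le2. \tag{8}$$

Next, expand in an eigenbasis of $\omega$ and discard nonnegative off-diagonal terms:

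$$\begin{aligned}\operatorname{tr}\big[\sigma\omega^{-1/2}\sigma\omega^{-1/2}\big]&\ge\sum_{j_0}2^{-j_0-1}\|\Pi_{j_0}\sigma\Pi_{j_0}\|^2\\&\ge\sum_{\mathbf j}2^{-j_0-1}\|\Pi_{\mathbf j}\sigma\Pi_{\mathbf j}\|^2\ \ge\ \sum_{\mathbf j}2^{j_N-j_0-1}\operatorname{tr}[\Pi_{\mathbf j}\sigma].\end{aligned}$$

The last step uses (6). The left side is at most $\operatorname{tr}[\Gamma\omega^{-1/2}\sigma\omega^{-1/2}]$, whose mean is $\operatorname{tr}\Gamma$. Hence

$$\mathbb E\,2^{\sum_iW_i}\le2^{k+1}. \tag{9}$$

For the third bound, let $(\lambda_r,e_r)$ and $(\mu_s,e'_s)$ be orthonormal eigensystems of $\sigma$ and $\omega$. Draw $\sigma$, and then choose $(\lambda,\mu)=(\lambda_r,\mu_s)$ with probability $\lambda_r|\langle e_r,e'_s\rangle|^2$, as in [16]. The pair $(\lfloor\log\lambda\rfloor,\lfloor\log\mu\rfloor)$ has the law of $(A,Z_0)$. Writing $D$ for quantum relative entropy and $\hat\Gamma=\Gamma/\operatorname{tr}\Gamma$, we have

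$$\mathbb E\log(\lambda/\mu)=\mathbb E\,D(\sigma\|\omega)=\mathbb E\,D(\sigma\|\hat\Gamma)-D(\omega\|\hat\Gamma)\le k,$$

by operator monotonicity of the logarithm. Also $\mathbb E[\mu/\lambda]=1$, so the negative part of $\log(\lambda/\mu)$ has mean at most $1$. Therefore

$$\mathbb E|A-Z_0|\le k+3. \tag{10}$$

By (8)–(10) and Markov's inequality, the event $\{W\in\mathcal W_k,\ |A-Z_0|\le k^2\}$ has probability at least $1-\eta_k$.

*Step 3: Small weight forces an error.* Fix $J$, $t$ and $c$. Let $\mathcal A$ be the set of sequences $\mathbf j$ whose increments $w_i=j_i-j_{i-1}$ satisfy $w\in\mathcal W_k$ and $w(J)\le t$. Put

$$\xi=\sum_a\ \sum_{\mathbf j\in\mathcal A:\ |a-j_0|\le k^2}\Pi_{\mathbf j}\sigma^{1/2}R_a .$$

This is an orthogonal projection of $\sigma^{1/2}$, so $\langle\xi,\sigma^{1/2}\rangle=\|\xi\|^2$. By Step 2,

$$\mathbb E\|\xi\|^2\ge\mathbb P(W(J)\le t)-\eta_k. \tag{11}$$

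Let $M$ be the minimizer in (5) for $\tau=\mathbb E[\sigma\mid G_J]$, and put $F=M^*M$. Both depend only on $G_J$, and $\operatorname{tr}[F\omega]\le1/c$ because $\mathcal L_c\le1$. Dropping the second term in (5) and using $\|\sigma^{1/2}\|=1$,

$$\begin{aligned}\mathbb E\,\mathcal L_c(\tau)&\ge\mathbb E\big\|(I-M^*)\sigma^{1/2}\big\|^2\\&\ge\mathbb E\Big[2\operatorname{Re}\big\langle\xi,(I-M^*)\sigma^{1/2}\big\rangle-\|\xi\|^2\Big]\\&\ge\mathbb E\|\xi\|^2-2\,\mathbb E\|M\xi\|.\end{aligned} \tag{12}$$

It remains to bound $\|M\xi\|$. Terms of $M\xi$ with different $a$ are orthogonal, and for each $a$ there are at most $V=(2k^2+1)|\mathcal W_k|$ terms. By the Cauchy–Schwarz inequality and (6),

$$\|M\xi\|^2\le V\sum_{\mathbf j\in\mathcal A}\big\|M\Pi_{\mathbf j}\sigma^{1/2}\big\|^2\le V\sum_{\mathbf j\in\mathcal A}2^{j_N+1}\operatorname{tr}[F\Pi_{\mathbf j}].$$

We now remove the indices from $\mathbb E\operatorname{tr}[F\Pi_{\mathbf j}]$ in the order $i=N,\ldots,1$. If $i\in J$, we use $\Pi_{j^i}\le\Pi_{j^{i-1}}$. If $i\notin J$, then $F$ does not depend on $G_i$, so we average over $G_i$ with the other variables fixed and use (7). This gives

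$$\mathbb E\operatorname{tr}[F\Pi_{\mathbf j}]\le2^{N-w([N]\setminus J)}\,\mathbb E\operatorname{tr}[F\Pi_{j_0}].$$

For $\mathbf j\in\mathcal A$ we have $j_N-w([N]\setminus J)=j_0+w(J)\le j_0+t$. Each value of $j_0$ occurs in at most $|\mathcal W_k|$ members of $\mathcal A$, and $\sum_{j_0}2^{j_0}\Pi_{j_0}\le\omega$. Hence

$$\mathbb E\|M\xi\|^2\le V|\mathcal W_k|\,2^{N+1+t}\,\mathbb E\operatorname{tr}[F\omega]\le(2k^2+1)|\mathcal W_k|^2\,2^{N+1}\cdot\frac{2^t}c .$$

Together with (11), (12) and the bound on $|\mathcal W_k|$, this proves the lemma. ∎

### D. Proof of Theorem 2

Let $b$ be any number larger than the limit inferior in the theorem, and let $\delta'\in(\delta,1)$. We must show that $\beta(p,\delta')\le b$. Fix $\gamma\in(0,1/3)$, and then fix $N$ so large that

$$\delta+\frac{2b}{\gamma\sqrt N}<\delta'. \tag{13}$$

Write $h=\log(1/\varepsilon)$. Along a sequence $\varepsilon\to0$ there are tests of length at most $k=\lceil bh\rceil$, and we apply the reductions of Section IV-A to them. Choose

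$$c=2^{(1-\gamma)h},\qquad t=(1-2\gamma)h .$$

Then $c\varepsilon$, $\eta_k$ and $k^{\alpha_N}\sqrt{2^t/c}$ all tend to zero.

Let $J_0\subseteq[N]$ contain each index independently with probability $p$. Form $J\supseteq J_0$ by adding uniformly random indices, if necessary, until $|J|\ge pN$. The standard deviation of $|J_0|$ is at most $\sqrt N/2$, so by symmetry every $i\in[N]$ satisfies

$$\mathbb P(i\in J\setminus J_0)=\frac{\mathbb E|J\setminus J_0|}N\le\frac{1+\sqrt N/2}N\le\frac2{\sqrt N}. \tag{14}$$

Independently, give each of the $n$ samples an independent uniform label from $[N]$. For a fixed labelling, let $G_i$ consist of the coordinates of $X^n$ with label $i$. Draw $W$ from the law given by Lemma 6 for $\sigma=\sigma_{X^n}$, independently of $(J_0,J)$.

Given $J$, the set $S$ of samples with label in $J$ contains each index independently with probability $|J|/N\ge p$. So we may average the inequality of Lemma 6 over the labelling and $J$, and bound its first term by Lemma 5. We obtain

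$$\mathbb P(W(J)\le t)\le\delta+o(1).$$

Now $W$ is independent of $J$ and lies in $\mathcal W_k$ with probability $1-o(1)$. Hence some fixed $w\in\mathcal W_k$ satisfies $\mathbb P(w(J)\le t)\le\delta+o(1)$. Put $\tilde w_i=\max\{w_i,0\}/h$. Then

$$\sum_i\tilde w_i\le\frac{k+(N+1)\sqrt k}h=b+o(1),\qquad\mathbb P\big(\tilde w(J)\le1-2\gamma\big)\le\delta+o(1).$$

By (14) and Markov's inequality, $\tilde w(J\setminus J_0)$ exceeds $\gamma$ with probability at most $2b/(\gamma\sqrt N)+o(1)$. In view of (13), for all small $\varepsilon$ in our sequence,

$$\mathbb P\big(\tilde w(J_0)<1-3\gamma\big)<\delta'.$$

Thus the weights $\tilde w_i/(1-3\gamma)$ are feasible in (2) for $\delta'$, and $\beta(p,\delta')\le(b+o(1))/(1-3\gamma)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ completes the proof. ∎

## V. Concluding remarks

Our bounds leave the constant undetermined at the jumps of $\beta(\rho^2,\cdot)$, and they do not identify the second-order term. Elsewhere, any evaluation of (2) immediately gives the constant for $\mathtt{BSS}(\rho)$ and $\mathtt{GSS}(\rho)$.

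We have treated only fixed $\delta$ and vanishing $\varepsilon$. In the opposite regime, the classical cost is asymptotically $\frac{1-\rho^2}{\rho^2}\log(1/\delta)$ [1], and we do not know whether quantum resources lower it. Comparison with erasures cannot decide this, since an erasure source admits tests with $\delta=0$.

Finally, Theorem 2 does not cover every finite source. For some sources, classical tests already do better than the maximal correlation bound. It would be interesting to know whether a combination of such a test with a weighted vote of fingerprints is always optimal.
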